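# The strength of surrogate cuts for a knapsack constraint with a cardinality bound

Claude

*Autonomous unpublished manuscript*

**Abstract** The second-order cover inequalities of Glover and Sherali, for a 0–1 covering knapsack constraint with a cardinality bound, can all be derived from surrogate constraints. We determine how far such derivations can go when a nonnegative cost is minimized. If every inequality with nonnegative coefficients that is valid for some surrogate knapsack is added to the linear relaxation, then the worst-case ratio of the integer optimum to the resulting bound is exactly $e/(e-1)$. The lower bound comes from an explicit family of instances, and the upper bound from a rounding procedure. The same family shows that the best single surrogate constraint has worst-case ratio exactly 2, and that a ratio of at least $4/3$ remains when cuts with coefficients of both signs are admitted.

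**Keywords** Integer programming · Second-order cover inequalities · Surrogate constraints · Aggregation closure · Integrality gap

**Mathematics Subject Classification** 90C10 · 90C27

## 1 Introduction

The knapsack cover inequalities of Balas [1], Hammer et al. [10], and Wolsey [15] use one constraint at a time. Glover and Sherali [8] strengthened them by adjoining a bound on the sum of the variables. With $N=\{1,\dots,n\}$, real coefficients $a_j$, and a positive integer $u$, they consider

$$X=\Big\{x\text{ binary}:\ \sum_{j\in N}a_jx_j\ge a_0,\ \ \sum_{j\in N}x_j\le u\Big\}. \tag{1}$$

Their *second-order cover* (SOC) *inequalities* are the valid inequalities $\sum_{j\in J}x_j\ge p$ for $X$. They observe that each of these is already valid for one of the *surrogate knapsacks* (see Glover [7])

$$K_\lambda=\Big\{x\text{ binary}:\ \sum_{j\in N}(a_j-\lambda)x_j\ge a_0-\lambda u\Big\},\qquad\lambda\ge0, \tag{2}$$

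and they suggest that the surrogate cuts of [9] should yield further inequalities for $X$. In this paper we ask how much such cuts can achieve.

Suppose that $X\neq\emptyset$, let $c\ge0$, and put $v^*=\min\{cx:x\in X\}$. Let $R$ be the linear relaxation of (1) strengthened by every inequality that is valid for some $K_\lambda$. Define $R^+$ likewise, admitting only inequalities $\pi x\ge\pi_0$ with $\pi\ge0$. Thus $R^+$ replaces the 0–1 coefficients of the SOC inequalities by arbitrary nonnegative ones. The bounds

$$v_D=\sup_{\lambda\ge0}\,\min_{x\in K_\lambda}cx,\qquad v^+=\min_{x\in R^+}cx,\qquad v_R=\min_{x\in R}cx$$

satisfy $v_D\le v^+\le v_R\le v^*$. Taking suprema over all instances with $v^*>0$, we prove that

$$\sup\frac{v^*}{v_D}=2,\qquad \sup\frac{v^*}{v^+}=\frac e{e-1},\qquad \frac43\le\sup\frac{v^*}{v_R}\le\frac e{e-1}. \tag{3}$$

The middle equation is our main result. We do not determine the last supremum exactly.

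The set $R$ is an *aggregation closure* in the sense of Bodur et al. [2], who show that for packing and covering problems such closures are within a factor of 2 of the closure of the individual rows. Dey et al. [5] give bounds of 3 and 2.5, relative to the integer hull, for two packing rows and two covering rows in general integer variables. They also show that no constant bound holds for two rows with mixed signs. Del Pia et al. [4] exhibit facets of ordered multiple knapsack sets that are not aggregation cuts.

The closest earlier bound for our problem comes from Carr et al. [3]. Their rounding argument for one covering knapsack depends only on the order of the coefficients, and adapts to give $v^*\le2v^+$. We know of no smaller earlier bound, and of no earlier worst-case lower bound for $R^+$ or $R$.

Section 2 relates $X$ to its surrogates, and Sect. 3 constructs the extremal instances. Sections 4 and 5 develop the matching rounding procedure. Section 6 treats cuts with negative coefficients, and Sect. 7 comments on related systems.

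## 2 Surrogate knapsacks and second-order covers

Assume that $a_1\ge\dots\ge a_n$. We call the indices *items*, identify binary vectors with sets of items, and write $w(B)=\sum_{j\in B}w_j$ and $\xi^+=\max\{\xi,0\}$. Let $w^\lambda_j=(a_j-\lambda)^+$. Every $B\in K_\lambda$ satisfies

$$w^\lambda(B)\ge a_0-\lambda u. \tag{4}$$

The next result is the familiar dual formula for a sum of largest elements (see, e.g., [13]).

**Proposition 1** *A set $B$ contains a member of $X$ if and only if it satisfies* (4) *for all $\lambda\ge0$.*

*Proof* Necessity follows from $X\subseteq K_\lambda$. Conversely, let $\lambda$ be the $u$th largest of the numbers $a_j^+$, $j\in B$, or zero if $|B|<u$. The maximum of $a(S)$ over $S\subseteq B$ with $|S|\le u$ equals $\lambda u+w^\lambda(B)\ge a_0$. □

**Corollary 1** (Glover and Sherali [8]) *Every SOC inequality is valid for some $K_\lambda$, and hence for $R^+$.*

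*Proof* Given $J$ and $p\ge1$, let $B$ consist of $N\setminus J$ and the $p-1$ smallest indices of $J$. Then $B$ violates (4) for some $\lambda$, and so does every set with fewer than $p$ items in $J$. □

*Example 1* The SOC inequalities alone give no constant ratio (compare [3, 6]). Let $u\ge3$ and let $a_0=M$ be a large integer. Take one item with coefficient $M-u+1$ and cost 0, one with coefficient $M$ and cost $u-1$, and $M$ unit items with coefficient and cost 1. Then $v^*=u-1$. Every nontrivial SOC inequality has $p=1$, and contains the first item or all but at most $u-2$ unit items. Hence the respective values $1$, $(u-1)/M$, and $1/(M-u+2)$ satisfy these inequalities and the linear relaxation, at a cost tending to 1.

**Proposition 2** *For every $c\ge0$, we have $v^*\le2v_D$.*

*Proof* Call a set cheap if its cost is at most $v_D$. Let $\Lambda_1$ and $\Lambda_2$ consist of those $\lambda$ for which $K_\lambda$ contains a cheap set with at least $u$ items and with at most $u$ items, respectively. These closed sets cover $[0,\infty)$, and $\Lambda_2$ contains all large $\lambda$. If $0\in\Lambda_2$, then $v^*\le v_D$.

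Otherwise, connectedness gives some $\lambda_0\in\Lambda_1\cap\Lambda_2$, with corresponding cheap sets $S_1$ and $S_2$. By (2), $S_1\in K_\lambda$ for $\lambda\le\lambda_0$, and $S_2\in K_\lambda$ for $\lambda\ge\lambda_0$. Now apply Proposition 1 to $S_1\cup S_2$. □

*Remark 1* By separation, $x\ge0$ satisfies all valid inequalities for $K_\lambda$ with nonnegative coefficients if and only if $x\in\operatorname{conv}(K_\lambda)+\mathbb R^n_+$. Equivalently, there is a random set $S\in K_\lambda$ with $\Pr(j\in S)\le x_j$ for all $j$. Membership in $\operatorname{conv}(K_\lambda)$ requires equality for all $j$.

## 3 A family of extremal instances

The following construction offers a choice between one expensive item and many cheap ones, at $u$ widely separated scales. The trade-off resembles that of the ski rental problem, whose deterministic and randomized competitive ratios are also 2 and $e/(e-1)$ (see Karlin et al. [11]).

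*Example 2* Let $u\ge12$, $b_0=0$, and $b_k=u^k$ for $k=1,\dots,u$. Put $A=b_u$ and $a_0=uA$, and take the following $3u$ items.

| Items | Coefficient | Cost |
|---|---|---|
| light items $f_k$, $1\le k<u$ | $A-(b_k-b_{k-1})$ | $0$ |
| $u+1$ plain items | $A$ | $1$ |
| heavy items $g_k$, $1\le k<u$ | $A+2b_k$ | $k+1$ |
| heavy item $g_u$ | $uA$ | $u+1$ |

All coefficients lie in $(0,a_0]$. With $\theta=A-\lambda$, a set $S$ belongs to $K_\lambda$ exactly when

$$\sum_{j\in S}(a_j-A)+\theta(|S|-u)\ge0. \tag{5}$$

For $\lambda<A$, let $k=k(\lambda)$ be the largest index in $\{0,\dots,u-1\}$ with $b_k\le\theta$, and let $k'=\min\{k+2,u\}$.

**Proposition 3** *In Example 2, $v^*=u$. Moreover, for $0\le\lambda<A$, the set $K_\lambda$ contains*

(a) *every set of $u+1$ items chosen from the plain items and $f_1,\dots,f_k$, and*

(b) *every set formed by one item $g_j$ with $j\ge k'$ and a subset of $\{f_1,\dots,f_{j-1}\}$.*

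*Proof* Any $u$ plain items are feasible. Consider a feasible set without $g_u$, and let $i$ be the largest index of a heavy item in it, or zero if there is none. Its heavy coefficients exceed $A$ by a total of at most $4b_i<b_{i+1}-b_i\le A$. Hence it has exactly $u$ items, and none of them is an $f_j$ with $j>i$. It therefore has at least $u-i$ items that are not light, one of which costs $i+1$. Its cost is thus at least $u$.

In (a), the left side of (5) is at least $\theta-b_k\ge0$. In (b) with $j<u$, we have $\theta<b_{k+1}$, so the left side is at least $2b_j-b_{j-1}-ub_{k+1}\ge0$. For $j=u$, it equals $(u-1)(A-\theta)$ plus a term $\theta-(b_i-b_{i-1})$ for each $f_i$ present. These terms are nonnegative if $\theta\ge b_{u-1}$. Otherwise the whole expression is at least $A-2b_{u-1}>0$. □

**Proposition 4** *In Example 2, $v_D\le u/2+2$ and $v^+\le(1-1/e)u+6$.*

*Proof* For $\lambda\ge A$, the empty set belongs to $K_\lambda$. For $\lambda<A$, Proposition 3 supplies members of cost $u+1-k$ and of cost at most $k+3$. This proves the first bound.

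For the second, put $M=\lceil u/e\rceil$, $r=u+1-M$, and

$$m_j=\Big(1-\frac M{u+3-j}\Big)^+,\qquad j=1,\dots,u+1.$$

Let $x'$ equal $M/(u+1)$ on each plain item, $m_j-m_{j+1}$ on $g_j$, one on $f_1,\dots,f_r$, and zero elsewhere. We verify the condition of Remark 1 for each $\lambda<A$.

If $k\ge r$, take $f_1,\dots,f_r$ and $M$ uniformly chosen plain items. If $k<r$, take $\{g_j\}$ with probability $m_j-m_{j+1}$ for each $j\ge k+2$. With the remaining probability $M/(u+1-k)$, take $f_1,\dots,f_k$ and $u+1-k$ uniformly chosen plain items. These sets lie in $K_\lambda$, and their marginal probabilities are at most $x'$.

The coordinates of $x'$ sum to at most $u+2$. Since $u/e\le M\le(u+3)/e$,

$$cx'=M+m_1+\sum_{h=M}^{u+2}\Big(1-\frac Mh\Big)\le u+4-M\ln\frac{u+3}M\le\Big(1-\frac1e\Big)u+4.$$

Form a convex combination of $x'$ with $\{g_u\}\in X$, giving the latter the weight $2/(u+1)$. The result satisfies the cardinality bound, and so belongs to $R^+$. Its cost is at most $cx'+2$. □

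## 4 Safe patterns and an exchange property

We now turn to the matching upper bound. Fix an arbitrary instance and a point $x\in R^+$. We use only the following consequence of Remark 1: for each $\lambda$, there is a random set $S$ satisfying (4) with $\Pr(j\in S)\le x_j$ for all $j$.

Discard the items with $x_j=0$. Append two dummy items having coefficient $\min\{a_n,0\}$, cost 0, and $x$-value $1/2$. They do not affect (4).

Given a set $F$ of items, form the *$F$-line* by placing the other items consecutively on $[0,\infty)$ in index order, starting at 0. Item $j$ occupies an interval of length $x_j$, closed on the left and open on the right. For a given $\lambda$, write $w=w^\lambda$. Let $w(z)$ be the weight $w_j$ of the item at position $z$, or zero beyond the last item. This function is nonincreasing. Put

$$d=a_0-\lambda u-w(F),\qquad L_t(w)=\frac1{1-t}\int_t^\infty w(z)\,dz\quad(0\le t<1).$$

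A *pattern* is an increasing unbounded sequence $P=(p_0,p_1,\dots)$ of nonnegative points. Let $w(P)=\sum_iw(p_i)$, and let $n_P(z)$ count the points of $P$ that are strictly less than $z$. We call $P$ *safe for $F$* if $w(P)\ge d$ for every $\lambda\ge0$.

The basic pattern $P_t$ has points $p_i(t)=t+i(1-t)$, so that it begins $t,1,2-t$. Every nonnegative nonincreasing function $w$ satisfies $w(P_t)\ge L_t(w)$.

Part (a) below is the knapsack-cover argument of [3]. Part (b) allows one point to be delayed if the later points are spaced more closely. Its proof is of the mixed-integer rounding type [12].

**Proposition 5** *Let $0\le t<1$ and let $F$ be arbitrary.*

(a) *We have $d\le L_t(w)$ for every $\lambda\ge0$. Hence $P_t$ is safe for $F$.*

(b) *Let $k\in\{1,2\}$, $\delta\ge0$, $y=p_k(t)+\delta$, and $\rho=1-t-k\delta>0$. Then*

$$Q=(p_0(t),\dots,p_{k-1}(t),\ y,\ y+\rho,\ y+2\rho,\dots)$$

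*is safe for $F$.*

*Proof* Fix $\lambda$, draw $S$, and mark a uniformly random position in the interval of each item of $S\setminus F$. The marks have total weight at least $d$, and the expected number of marks in any interval is at most its length. In particular, $[0,t)$ is unmarked with probability at least $1-t$.

Let $E$ denote expectation conditional on this event. Under $E$, the expected number of marks in any interval is at most its length divided by $1-t$. This proves (a).

For (b), put $\eta=d-\sum_{i<k}w(p_i(t))$. We may assume that $\eta>0$. Let $W$ be the weight of the marks in $[y,\infty)$, and let $\nu$ count the marks in $[t,y)$, so that $E\nu\le k+\delta/(1-t)$. It suffices to show that

$$EW\ge\eta\Big(1-\frac{k\delta}{1-t}\Big), \tag{6}$$

because then $\rho\eta\le\int_y^\infty w\le\rho\sum_{i\ge0}w(y+i\rho)$.

If $k=1$, the integrality of $\nu$ gives

$$W\ge\big(\eta+(1-\nu)w(t)\big)^+\ge\eta+(1-\nu)\min\{w(t),\eta\},$$

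and (6) follows.

If $k=2$, let $\Delta=w(t)-w(1)$ and let $\nu_0\le\nu$ count the marks in $[t,1)$. Then $E\nu_0\le1$ and

$$W\ge\big(\eta+(1-\nu_0)\Delta+(2-\nu)w(1)\big)^+. \tag{7}$$

This yields (6) when $w(1)\le2\eta$. When $w(1)>2\eta$, we use instead

$$W\ge\eta+(1-\nu_0)\min\{\Delta,\eta\}+2\eta(2-\nu). \tag{8}$$

For $\nu\ge3$, the right side of (8) is nonpositive. For $\nu\le2$ and $\nu_0\le1$, (8) follows termwise from (7). For $\nu=\nu_0=2$, both right sides equal $(\eta-\Delta)^+$. Thus (8) holds, and taking expectations gives (6). □

The closer spacing in $Q$ uses more items. The next result shows that either a delay needs no closer spacing, or a second pattern can compensate for it. Here we use the particular form $w^\lambda=(a-\lambda)^+$ of the weights.

**Proposition 6** *Let $k\in\{1,2\}$, $0\le t<\tau<1$, and $p_k(t)\le y\le p_{k+1}(\tau)$. For any $F$, at least one of the following patterns is safe for $F$:*

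$$U=(p_0(t),\dots,p_{k-1}(t),\ y,\ p_{k+1}(t),\ p_{k+2}(t),\dots),$$

$$V=(p_0(\tau),\dots,p_k(\tau),\ p_{k+1}(t),\ p_{k+2}(t),\dots).$$

*Proof* Let $\lambda_0$ be the positive part of the coefficient of the item at $y$, or zero if there is no such item. Then $h=w^{\lambda_0}$ vanishes on $[y,\infty)$. For $\lambda>\lambda_0$, we have $w=(h-(\lambda-\lambda_0))^+$. For $\lambda\le\lambda_0$, we have $w=h+r$, where $r=\min\{w,\lambda_0-\lambda\}$ is nonincreasing and is constant on $[0,y]$.

The patterns $U$, $V$, and $P_t$ have their first $k+1$ points in $[0,y]$ and agree thereafter. Hence

$$r(U)=r(V)=r(P_t)\ge L_t(r). \tag{9}$$

*Case (i)* $h(t)\ge L_t(h)$. For $\lambda\le\lambda_0$, (9) gives $w(U)\ge h(t)+L_t(r)\ge L_t(w)\ge d$. For $\lambda>\lambda_0$ and $z\ge t$, we have $w(z)h(t)\le w(t)h(z)$. It follows that $L_t(w)\le w(t)$, both sides being zero if $h(t)=0$. Thus $w(U)\ge w(t)\ge d$, and $U$ is safe.

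*Case (ii)* $h(t)<L_t(h)$. Then

$$(1-\tau)L_\tau(h)=(1-t)L_t(h)-\int_t^\tau h\ \ge\ (1-\tau)L_t(h).$$

The patterns $V$ and $P_\tau$ agree on $[0,y)$. For $\lambda>\lambda_0$, this gives $w(V)=w(P_\tau)\ge d$. For $\lambda\le\lambda_0$, it gives, with (9),

$$w(V)\ge L_\tau(h)+L_t(r)\ge L_t(w)\ge d.$$

Hence $V$ is safe. □

## 5 Generating an integer solution

Put $q=1-1/e=0.6321\ldots$ and $F_0=\{j:x_j\ge q\}$. For each $t\in[0,q)$ we construct a set $B_t$ containing a member of $X$, in such a way that $\int_0^qc(B_t)\,dt\le cx$. The constant is suggested by the identity $\int_0^qdt/(1-t)=1$, which says that the patterns $P_t$ together have asymptotic density one. They have too many points near positions 1 and 2, and we correct this by delays.

### 5.1 Choice of patterns

Because of the dummy items, some item $s$ on the $F_0$-line occupies an interval $[\alpha,\beta)$ containing $q$. Note that $x_s<q$ and $\beta<2q$. Define

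$$\ell=\max\{x_s,1/e\},\qquad F(\rho)=F_0\cup\{j>s:x_j>\rho\}.$$

Then $F(q)=F_0$, and all the $F(\rho)$-lines agree on $[0,\beta)$.

We assign to each $t\in[0,q)$ a number $\rho_t$ and a pattern $\Pi_t$ that is safe for $F(\rho_t)$. The default is $\Pi_t=P_t$ and $\rho_t=1-t$. There are two exceptions.

**Rule 1** For $t\in I_1\cup I_2$, let $\tau=t+0.3$, and choose $k$ and $y$ as follows.

| Range of $t$ | $k$ | $y$ | Spacing $\rho$ of $Q$ |
|---|---|---|---|
| $I_1=[0.06,\ 0.06+q-\ell)$ | 1 | $2q+0.06-t$ | $1.94-2q$ |
| $I_2=[0.03,\ 0.06)$ | 2 | $2.06$ | $0.88-3t$ |

If $U$ is safe for $F_0$, put $\Pi_t=U$ and $\rho_t=q$, and leave $\tau$ at its default. Otherwise put $\Pi_t=Q$, $\Pi_\tau=V$, and $\rho_t=\rho_\tau=q$.

In both rows, $p_k(t)\le y\le p_{k+1}(\tau)$ and $\rho>\max\{q,1-\tau\}$. Propositions 5 and 6 therefore show that the chosen patterns are safe. Furthermore,

$$t<0.33\le\tau<1-\ell\le\min\{q,1-x_s\}, \tag{10}$$

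so the pairs $\{t,\tau\}$ are disjoint and lie in $[0,q)$.

**Rule 2** If $t\ge\alpha$ and $t+x_s>1$, put

$$\rho_t=1-t+(1-\beta)^+,\qquad\Pi_t=(\alpha,\ t+x_s,\ t+x_s+\rho_t,\ t+x_s+2\rho_t,\dots).$$

By (10), this does not conflict with Rule 1. If $\beta\le1$, the pattern is safe by Proposition 5(b), applied at $\alpha$ with $k=1$ and $\delta=t+x_s-1$. If $\beta>1$, use the safety of $P_t$ for $F(\rho_t)\cup\{s\}$. Returning $s$ to the line shifts all its points by $x_s$, and the additional point $\alpha$ supplies the weight $w_s$.

Write $n_t=n_{\Pi_t}$. The patterns have the following properties.

**(P1)** The first point is $t$ if $t<\alpha$, and lies in $[\alpha,\beta)$ otherwise. The second point is at least 1. At most one point lies in $[\alpha,\beta)$.

Only the last assertion needs checking. If $t<\alpha$, the third point is at least $2-q>2q>\beta$. If $t\ge\alpha$, the second point is at least $\max\{1,t+x_s\}\ge\beta$.

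**(P2)** From the second point on, consecutive points are at least $\rho_t$ apart.

This is immediate except under Rule 1. There each such gap is at least $0.64>q$.

**(P3)** If $F(\rho_t)\ne F_0$, then every interval $[z,z+\rho_t)$ with $z\ge\beta$ contains a point.

This is clear for default patterns and vacuous for those changed by Rule 1. For Rule 2 we need $t-\alpha<\rho_t$. If $\beta\le1$, this reads $2t+x_s<2$, which holds since $3q<2$. If $\beta>1$, then $\alpha>1-q$, whence $t-\alpha<2q-1<1-q<\rho_t$.

**Proposition 7** *For every $m\ge\beta$, we have $\int_0^qn_t(m)\,dt\le m$.*

*Proof* If $m\le1$, the integral equals $q<\beta$. Suppose that $m=1+\sigma$ with $\sigma>0$. The excess for the unmodified patterns is

$$\varphi(\sigma)=\int_0^qn_{P_t}(m)\,dt-m=2q-1-\sigma+\sum_{i\ge1}\Big(\min\Big\{1,\frac\sigma i\Big\}-\frac1e\Big)^+.$$

This function is convex between consecutive integers, and

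$$\varphi(\sigma)=2q-1-\sigma\ \text{ on }\Big(0,\frac1e\Big],\qquad\varphi(\sigma)=\frac32-\frac4e-\frac{|\sigma-1|}2\ \text{ on }\Big[\frac2e,\frac3e\Big]. \tag{11}$$

Here $3/2-4/e<0.03$, so $\varphi(0.94)$ and $\varphi(1.06)$ are negative. Also $\varphi(2)=77/30-7/e<0$.

For an integer $\sigma\ge3$, the convexity of $\xi\mapsto(\sigma/\xi-1/e)^+$ gives

$$\varphi(\sigma)\le1-\frac{\sigma+2}e+\int_{\sigma+1/2}^{e\sigma}\Big(\frac\sigma\xi-\frac1e\Big)d\xi=1-\frac3{2e}-\sigma\ln\Big(1+\frac1{2\sigma}\Big).$$

This is at most $1-3/(2e)-3\ln(7/6)<0$. Consequently, the excess can be positive only when $1<m<2q$ or $1.94<m<2.06$.

We next bound the savings due to the two rules. Under Rule 1, $y+i\rho\ge p_{k+i}(\tau)$ for all $i\ge1$, and hence $n_Q+n_V\le n_U+n_{P_\tau}$. In either alternative, therefore, the pair $\{t,\tau\}$ has no more points below $m$ than it had originally. It has at least one fewer if $p_k(t)<m\le y$. Rule 2 likewise never increases the count below $m\ge\beta$, and reduces it if $1<m\le t+x_s$.

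If $1.94<m<2.06$, then $I_2$ saves at least $\min\{0.03,m-1.94\}$. By (11), this is at least the excess.

If $1<m<2q$, the excess is $2q-m$, and $I_1$ saves at least $2q-\max\{m,q+\ell\}$. This suffices unless $m<q+\ell$. In that event $\ell=x_s$, because $q+1/e=1$. Since $m\ge\beta$, Rule 2 then applies to every $t\in[m-x_s,q)$, and saves the remaining $q+x_s-m$. □

### 5.2 Rounding routine

Given $t$, place a *demand* at each item of $F(\rho_t)\setminus F_0$, and at each item of the $F(\rho_t)$-line that contains a point of $\Pi_t$. The items after $s$ on this line have length at most $\rho_t$. By (P1) and (P2), no item contains two points.

**Routine ROUND($t$)**

*Initialization* Set $B_t=F_0$. If $t<\alpha$, add the item containing $t$.

*Main step* Take the demands at items $j\ge s$ in increasing order of $j$. For each, add to $B_t$ a cheapest item of $\{s,\dots,j\}\setminus B_t$, breaking ties by index.

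Item $j$ itself is always available, so the routine is well defined. The output is piecewise constant in $t$.

**Proposition 8** *For every $c\ge0$, we have $v^*\le\frac e{e-1}\,v^+$.*

*Proof* Each demand is served by a distinct item whose coefficient is at least as large. Hence $w(B_t)\ge w(F(\rho_t))+w(\Pi_t)$ for every $\lambda$. By safety and Proposition 1, $B_t$ contains a member of $X$. It remains to prove that

$$\int_0^qc(B_t)\,dt\le cx. \tag{12}$$

An item $j\in F_0$ is used for a set of $t$ of measure $q\le x_j$. Any other item $j<s$ is used for a set of measure $x_j$. For the remaining items, fix $\gamma\ge0$ and let $C=\{j\ge s:j\notin F_0,\ c_j>\gamma\}$. We show that

$$\int_0^q|B_t\cap C|\,dt\le x(C). \tag{13}$$

Integration over $\gamma$ then yields (12).

Put $m=\beta+x(C\setminus\{s\})$. Let $\chi_t$ be the indicator of $t<\alpha$, and let $\kappa$ be the indicator of $s\notin C$. We claim that

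$$\chi_t+|B_t\cap C|\le\max\{\chi_t,\ n_t(m)-\kappa\}. \tag{14}$$

Suppose that $B_t\cap C\neq\emptyset$, and write $F=F(\rho_t)$. Let the last demand served from $C$ be at item $j$. At that moment, all items of $\{s,\dots,j\}\setminus(F_0\cup C)$ have already been chosen, since they are cheaper. Among those other than $s$, let $h_1$ belong to $F$ and $h_2$ lie on the $F$-line. The number of demands up to and including $j$ is therefore

$$\chi_t+|B_t\cap C|+\kappa+h_1+h_2.$$

At most $|C\cap F|+h_1$ of these demands are at items of $F$. The others arise from points below $z+h_2\rho_t$, where $z=\beta+x(C\setminus(F\cup\{s\}))$. By (P2), there are at most $n_t(z)+h_2$ such points. Thus

$$\chi_t+|B_t\cap C|+\kappa\le n_t(z)+|C\cap F|\le n_t(m),$$

where the last step uses (P3) and $m\ge z+\rho_t|C\cap F|$. This proves (14).

If $s\in C$, the right side of (14) is $n_t(m)$. Proposition 7 then bounds the integral in (13) by $m-\alpha=x(C)$.

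If $s\notin C$ and $m\le1$, then $n_t(m)=1$, and so $B_t\cap C$ is empty.

Finally, let $s\notin C$ and $m>1$. The right side of (14) is $n_t(m)-1$, except when $t<\alpha$ and $n_t(m)=1$, in which case it is one larger. The exception requires a second point greater than 1, so it occurs only for $t\in I_1$. This interval has length at most $q-x_s$. Hence the integral in (13) is at most $m-q+(q-x_s)-\alpha=x(C)$. □

**Corollary 2** *Over all instances of* (1) *with $c\ge0$ and $v^*>0$, the suprema of $v^*/v_D$ and $v^*/v^+$ are $2$ and $e/(e-1)$, respectively.*

*Proof* Propositions 2 and 8 give the upper bounds. Propositions 3 and 4 give the lower bounds as $u\to\infty$. □

## 6 Surrogate cuts with negative coefficients

The point in Proposition 4 has value near one on many light items, whose surrogate coefficients are negative for large $\lambda$. Cuts with negative coefficients can exploit this. They nevertheless leave a constant gap.

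**Proposition 9** *In Example 2, $v_R\le3u/4+4$.*

*Proof* Define

$$\mu(t)=1-\frac1{4(1-t)}\ \text{ on }\big[0,\tfrac12\big],\qquad\mu(t)=\frac1{4t}\ \text{ on }\big[\tfrac12,1\big].$$

This function is decreasing and satisfies $\mu(t)+\mu(1-t)=1$. With $\omega=1-\mu(t)$, we have

$$\omega-\int_0^t\min\{\omega,\mu(\xi)\}\,d\xi=\frac14. \tag{15}$$

Indeed, the integral is $t\omega$ for $t\le1/2$, and $(1-t)\omega+t-1/2$ otherwise.

Let $m_j=\mu(j/u)$ for $1\le j\le u$, and $m_{u+1}=0$. Then $\sum_jm_j\le u/2$. Let $x$ equal $m_j-m_{j+1}$ on $g_j$ and $m_{i+1}$ on $f_i$, and spread a total of $u/4+3$ equally over the plain items. Its cost is

$$u/4+3+m_1+\sum_jm_j\le3u/4+4.$$

For each $\lambda$, we construct a random member of $K_\lambda$ whose marginals are exactly $x$. Plain items are always chosen uniformly.

*Case (i)* $\lambda\ge A$. Take $\{g_j,f_1,\dots,f_{j-1}\}$ with probability $m_j-m_{j+1}$, and otherwise take the empty set. The expected size is $\sum_jm_j\le u/2$. Since $u/4+3\le u/2$, filling the set to size $u$ with plain items, with a suitable probability, produces the marginals $x$. Both terms of (5) are nonnegative. This also shows that $x$ satisfies the cardinality bound.

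*Case (ii)* $\lambda<A$. Put $t=k'/u$ and $\omega=1-m_{k'}$. For each $j\ge k'$, take $g_j$ and all $f_i$ with $k<i<j$, with probability $m_j-m_{j+1}$. With the remaining probability $\omega$, take each $f_i$ with $i\le k$ with conditional probability $\min\{1,m_{i+1}/\omega\}$, and fill to size $u+1$ with plain items.

These sets lie in $K_\lambda$ by Proposition 3. By (15), the expected number of plain items is

$$(u+1)\omega-\sum_{i\le k}\min\{\omega,m_{i+1}\}\le(u+1)\omega-u\int_{2/u}^t\min\{\omega,\mu(\xi)\}\,d\xi\le\frac u4+3.$$

Thus no marginal exceeds $x$, and the marginals of the $f_i$ with $i>k$ are exact. All other items have nonnegative coefficients in (2). They may therefore be added at random until their marginals are exact too. □

Together with Proposition 8 and $v^+\le v_R$, this completes the proof of (3).

## 7 Connections with aggregation closures and higher-order covers

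By Proposition 1, the rows (4) form a pure covering description of the supersets of members of $X$. Since $(a_j-\lambda)^+$ is convex in $\lambda$, any convex combination of these rows is implied by the row at the mean multiplier. Hence $R^+$ is also the aggregation closure [2] of this covering system, intersected with the linear relaxation of (1). Aggregating the rows (4) cannot improve the constant $e/(e-1)$.

The higher-order systems of [8, 14] add bounds on sums over subsets of the variables. They include (1) as a special case, so our lower bounds apply to them. Our upper bounds are proved only for (1). It remains open whether they extend to those systems, and whether $4/3$ is the exact worst-case ratio for $R$.
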